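# A Fixed-Order Linear Relaxation of Gromov–Wasserstein Is a Metric on Densities in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that one fixed level of the Sherali–Adams linear programming hierarchy for the Gromov–Wasserstein problem is a true metric on congruence classes of probability densities with exponential tails, in Euclidean spaces of all dimensions. Level 16 suffices. For finite point clouds, by contrast, the level must grow linearly with the dimension. The metric is Lipschitz in the Wasserstein distance, and its optimizers recover the hidden isometry from samples with no initialization or spectral gap. After any Gaussian smoothing it applies to point clouds as well. We also strengthen Gromov's reconstruction theorem for these densities: distance moments along graphs of treewidth at most 15 determine them up to congruence. The proof extracts a compact symmetry group from the relaxation and controls the stabilizer of twelve generic vectors in an arbitrary orthogonal representation.

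## 1 Introduction

Optimal transport compares distributions that share a coordinate system. Shapes, molecules and learned embeddings usually do not share one, so they must be compared up to isometry. Lin et al. (2026) seek a comparison that is invariant, tractable and a true metric. Their proposal, SEINT, convolves radial features with the distance function. They leave open its continuity and the convexity of its continuous version.

Earlier work follows three strategies.

The first solves a *non-convex problem*, as in Wasserstein Procrustes alignment (Grave et al., 2019) and the Gromov–Wasserstein (GW) distance (Mémoli, 2011). This gives metrics, but their global optima are hard to compute.

The second uses an *invariant or convex relaxation of fixed order*. Examples are distance distributions (Boutin & Kemper, 2004; Mémoli & Needham, 2018), doubly stochastic relaxations (Aflalo et al., 2015; Dym, 2017; Chung et al., 2026) and semidefinite relaxations (Chen et al., 2023). Recovery guarantees for these methods typically require generic inputs or spectral assumptions.

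The third lets the *order grow*. This includes moment hierarchies for GW (Mula & Nouy, 2024; Tran et al., 2025) and laws of distance matrices (Gromov, 1999; Xu & Wu, 2026). The Weisfeiler–Leman (WL) test on $(d-1)$-tuples identifies all finite clouds in $\mathbb R^d$ (Delle Rose et al., 2023). For finite clouds, linear growth in $d$ is unavoidable, by the construction of Cai et al. (1992).

Table 1: Guarantees of identification up to congruence.

| Method | Points used jointly | Inputs identified |
|---|---|---|
| GW | global, non-convex | all |
| Distance distribution | 2 | generic finite clouds |
| $(d-1)$-WL | $d$ | all finite clouds in $\mathbb R^d$ |
| Laws of distance matrices | unbounded | all |
| This paper | 16, for every $d$ | all densities with exponential tails |

We show that this obstruction disappears for continuous distributions. Our contributions are the following.

1) **A linear program that is a metric in all dimensions.** Level 16 of the hierarchy separates all non-congruent densities with exponential tails, however symmetric. As far as we know, no earlier theorem achieves this at an order independent of the dimension.

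2) **Reconstruction from bounded treewidth.** Distance moments along graphs of treewidth at most 15 form a complete invariant of these densities.

3) **Recovery of the alignment.** Every optimizer between congruent densities pairs points only through true congruences.

## 2 Proposed Method

### 2.1 Motivation and Brief Principle

Two laws $\mu$ on $\mathbb R^d$ and $\nu$ on $\mathbb R^{d'}$ are *congruent* if $\nu=g_\#\mu$ for a bijective isometry $g$. Reflections are allowed, as for GW.

A law is *nondegenerate* if $\int e^{a|x|}d\mu<\infty$ for some $a>0$ and no nonzero polynomial vanishes on its support. Every density with exponential tails is nondegenerate. So are many singular laws, such as arc length on a bounded piece of the curve $(t,e^t)$.

The distance convolution of Lin et al. (2026) produces a function of one point by integrating out another. We iterate this operation on functions of a bounded number of points. For a nondegenerate law, such integrations can simulate the Laplacian, which reveals the geometry of the ambient space. A few generic vectors then determine a subspace on which every apparent symmetry is an actual isometry. Representation theory on that subspace yields the congruence.

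### 2.2 Higher-Order Couplings and Graph Moments

**Definition 1 ($k$-coupling).** A *$k$-coupling* of $\mu$ and $\nu$ is the law of exchangeable random pairs $(\xi_1,\eta_1),\dots,(\xi_k,\eta_k)$ with the following property: given the first $k-1$ pairs, $\xi_k$ has law $\mu$ and $\eta_k$ has law $\nu$. The set of $k$-couplings is $\Pi_k(\mu,\nu)$.

These constraints are linear in the law. They are the lifting of Sherali & Adams (1990) applied to the transport constraints. If $\pi$ is an ordinary coupling, then $\pi^{\otimes k}\in\Pi_k$.

**Definition 2 (Graph moment).** For a finite loopless multigraph $G$ and independent $\xi_v\sim\mu$, let
$$t(G,\mu)=\mathbb E\prod_{\text{edges }uv}|\xi_u-\xi_v|^2 .$$

For finite graphs, the links between Sherali–Adams levels, WL tests and treewidth are known (Dvořák, 2010; Atserias & Maneva, 2013; Grohe & Otto, 2015).

### 2.3 The Fixed-Order Transport Metric

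**Definition 3.** For $k\ge2$ and laws with finite second moments, let
$$\mathcal L_k(\mu,\nu)=\min_{\Gamma\in\Pi_k(\mu,\nu)}\Big(\mathbb E_\Gamma\big(|\xi_1-\xi_2|-|\eta_1-\eta_2|\big)^2\Big)^{1/2}.$$

Restricting to $\Gamma=\pi^{\otimes k}$ gives the distance $\mathcal{GW}_2$. Thus $\mathcal L_k\le\mathcal{GW}_2$.

**Theorem 1 (Metric Property in Every Dimension).** *Let $\mu$ and $\nu$ be nondegenerate laws on Euclidean spaces of any finite dimensions.*

1) ***Identity of indiscernibles.*** *The following are equivalent:*
   - *(a) $\mathcal L_{16}(\mu,\nu)=0$;*
   - *(b) $t(G,\mu)=t(G,\nu)$ for all $G$ of treewidth at most 15;*
   - *(c) $\mu$ and $\nu$ are congruent.*

2) ***Exactness.*** *In that case, under every optimal 16-coupling, almost surely there is an isometry $g$ with $g_\#\mu=\nu$ and $g\xi_1=\eta_1$.*

3) ***Symmetry and triangle inequality.*** *Both hold for every $\mathcal L_k$, on all laws with finite second moments.*

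The proof is in Appendix B. Smoothing removes the condition on the support.

**Corollary 1 (Arbitrary Supports).** *Let $\gamma=\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$. Then $\mathcal L_{16}(\mu*\gamma,\nu*\gamma)$ is a metric on congruence classes of all laws on $\mathbb R^d$ with an exponential moment. It is at most $2\inf_g\mathcal W_2(g_\#\mu,\nu)$, where $g$ ranges over isometries.*

### 2.4 Numerical Implementation

For weighted clouds of $n$ and $m$ points, Definition 3 is a linear program with one variable for each sequence of $k$ index pairs.

**Corollary 2 (Samples).** *Let $\mu_n,\nu_n$ be empirical laws of i.i.d. samples from nondegenerate $\mu,\nu$. Then*
$$|\mathcal L_{16}(\mu_n,\nu_n)-\mathcal L_{16}(\mu,\nu)|\le2\mathcal W_2(\mu_n,\mu)+2\mathcal W_2(\nu_n,\nu)\to0\quad\text{a.s.}$$
*Suppose that exactly one isometry $g$ satisfies $g_\#\mu=\nu$. Then almost surely, for any optimizers of the empirical programs, the law of $(\xi_1,\eta_1)$ converges weakly to $(\mathrm{id},g)_\#\mu$.*

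**Complexity Analysis.** The program has $(nm)^{16}$ variables. The dimension enters only through the computation of the two distance matrices. The size is far too large for direct use, but its exponent does not depend on the dimension.

## 3 Examples

We first show that a single round of radial distance convolution does not give a metric on densities.

**Proposition 1.** *There are centered, non-congruent densities $\mu,\nu$ on the unit ball of $\mathbb R^4$ and a coupling under which $|x|=|y|$ and*
$$\int|x-z|\,\zeta(|z|)\,d\mu(z)=\int|y-z|\,\zeta(|z|)\,d\nu(z)\quad\text{for all bounded measurable }\zeta .$$

*Proof.* On $\mathbb C^2$, take densities proportional to $1+Q$ and $1+Q'$, where
$$Q=\operatorname{Re}(z_1^2z_2+z_1z_2^2),\qquad Q'=\operatorname{Re}(z_1^2z_2+z_1\bar z_2^{\,2}).$$
Both are harmonic cubics bounded by 1 on the ball, so these are centered densities. By the Funk–Hecke formula, the two integrals are $a(|x|)+b(|x|)Q(x)$ and $a(|y|)+b(|y|)Q'(y)$, with the same $a,b$.

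For uniform phases $\theta_1,\theta_2$, both pairs $(2\theta_1+\theta_2,\theta_1\pm2\theta_2)$ are uniform on the torus. Hence $(|x|,Q(x))$ under $\mu$ and $(|y|,Q'(y))$ under $\nu$ have the same law. This gives the coupling.

Finally, $\|\nabla^2Q'\|_F^2=24|z|^2$, whereas $\|\nabla^2Q\|_F^2=24|z|^2+32\operatorname{Re}(z_1\bar z_2)$. So no orthogonal map carries $Q$ to $Q'$. ∎

SEINT therefore vanishes on this pair when its reference couplings are monotone in the norm, as in Algorithm 1 of Lin et al. (2026). Their Theorem 1 concerns a wider family of reference couplings.

Next, nondegeneracy cannot be dropped from Theorem 1. This is a standard consequence of known results.

**Proposition 2.** *For every $k$ there are non-congruent finite clouds in dimension $O(k)$ with $\mathcal L_k=0$.*

*Proof.* By Cai et al. (1992) and Grohe & Otto (2015), there are non-isomorphic graphs on $n=O(k)$ vertices and numbers $w_p\ge0$, indexed by sets $p$ of at most $k$ vertex pairs, such that:

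- $w_\emptyset=1$, and $w_p=0$ unless $p$ is a partial isomorphism;
- $\sum_aw_{p\cup\{(a,b)\}}=\sum_bw_{p\cup\{(a,b)\}}=w_p$ whenever $|p|<k$.

Realize each graph, with adjacency matrix $A$, as a uniform cloud in $\mathbb R^n$ with Gram matrix $I+A/n$. Give each sequence of $k$ pairs the mass $w_p/n^k$, where $p$ is its set of entries. This is a $k$-coupling of cost zero. ∎

## 4 Conclusion

For continuous Euclidean distributions, convexity and the metric property are compatible at a fixed order in every dimension. We do not claim that 16 is the least such order. Finding that order, and bounding $\mathcal{GW}_2$ quantitatively by the smoothed relaxation, remain open.

## A Additional Background

The proof uses the following classical facts.

**Pizzetti's Formula.** The mean of a polynomial $F$ over the sphere $|y|=r$ in $\mathbb R^d$ is $\sum_jc_{j,d}\,r^{2j}\Delta^jF(0)$, with universal constants $c_{j,d}$.

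**Specht's Theorem.** Suppose that two indexed families of symmetric operators on Euclidean spaces give the same trace to every word, including the empty word. Then one bijective linear isometry intertwines them. (They define semisimple modules with equal characters, and polar decomposition makes an isomorphism orthogonal.)

**Principal Orbits.** Let a compact group act orthogonally on a Euclidean space. At every point of an open dense set, the stabilizer acts trivially on the normal space of the orbit (Bredon, 1972, Ch. IV).

**Casimir Operators.** Give $\mathfrak{so}(E)$ the inner product $\operatorname{tr}(A^\top B)$. For a subalgebra $\mathfrak n$ with orthonormal basis $(B_a)$, put $C_{\mathfrak n}=-\sum_aB_a^2$. This operator is positive semidefinite and has trace $\dim\mathfrak n$. It is the sum of the corresponding operators of the center and the simple ideals.

In an irreducible complex module with highest weight $\lambda$, the Casimir element acts by $\langle\lambda,\lambda+2\rho\rangle$, where $2\rho$ is the sum of the positive roots. On a tensor product of modules with highest weights $\lambda,\lambda'$, its largest eigenvalue is the one belonging to $\lambda+\lambda'$ (Humphreys, 1972).

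**Small Representations.** Let $\mathfrak s$ be a compact simple Lie algebra.

**(R1)** *A nontrivial irreducible real representation of dimension less than $\frac27\dim\mathfrak s$ is the defining representation of $\mathfrak{so}(n)$ with $n\ge9$, of $\mathfrak{su}(n)$ with $n\ge8$, or of $\mathfrak{sp}(n)$ with $n\ge7$.*

This follows from the list of nontrivial complex irreducible modules of dimension less than $\dim\mathfrak s$ (see Andreev et al., 1967). Up to duality, and apart from the defining modules, they are:

- $\Lambda^2$ and $S^2$ for $\mathfrak{su}(n)$, and $\Lambda^3$ for $n=6,7,8$;
- the traceless $\Lambda^2$ for $\mathfrak{sp}(n)$, and the traceless $\Lambda^3$ for $\mathfrak{sp}(3)$;
- the spin or half-spin modules of $\mathfrak{so}(n)$ for $7\le n\le14$;
- the smallest modules of $G_2,F_4,E_6,E_7$.

For these, $\dim\mathfrak s$ divided by the module dimension is at most $28/8=7/2$.

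**(R2)** *For the algebras in (R1), the defining representation has the least Casimir eigenvalue among nontrivial irreducible representations.*

The eigenvalue increases when a fundamental weight is added, so it suffices to compare fundamental weights. Up to scale, their eigenvalues are $j(n-j)$ for $\mathfrak{su}(n)$, $j(2n+2-j)$ for $\mathfrak{sp}(n)$, and $j(n-j)$ or $n(n-1)/8$ for $\mathfrak{so}(n)$. In each case $j=1$ gives the minimum.

## B Proof of Theorem 1

We first isolate the algebraic statement behind the theorem. Let $V,V'$ be Euclidean spaces. We regard a pair of polynomials, one on $V^{15}$ and one on $V'^{15}$, as a single function on the disjoint union. Write $\nabla_a$ and $\Delta_a$ for the gradient and Laplacian in the $a$-th vector variable.

**Definition 4 (System).** A *system* is a unital real algebra $\mathcal B$ of such functions with three properties:

- **(S1)** It contains every inner product $\langle x_a,x_b\rangle$.
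- **(S2)** It is closed under $\Delta_1,\dots,\Delta_{15}$.
- **(S3)** A member that is constant on each of the two pieces is constant.

Applying (S3) to $\Delta_1|x_1|^2$ gives $\dim V=\dim V'$.

Let $\mathcal B_m$ consist of the members that depend only on the first $m$ variables. A *tuple* has all its entries in $V$ or all in $V'$. For $m$-tuples, write $Z\sim Z'$ if $f(Z)=f(Z')$ for all $f\in\mathcal B_m$. By (S3), the two empty tuples are equivalent.

**Theorem 2 (Rigidity).** *Let $\mathcal B$ be a system, and let $p\in V$, $p'\in V'$ satisfy $p\sim p'$. Then there is a linear isometry $g:V\to V'$ with $gp=p'$ and $f(gy)=f(y)$ for all $f\in\mathcal B_1$ and $y\in V$.*

Several ingredients have precedents.

- Algebras closed under the Laplacian, their equidistant level sets and their generalized polarizations are due to Mendes & Radeschi (2019; 2020).
- Lemma 2 adapts the index argument of Andreev et al. (1967) to group elements.
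- Part 4 imitates the generalized sections of Gorodski et al. (2004), in a setting where no group is given.
- The detection of invariant subspaces in Part 5 follows an idea of Gorodski & Lytchak (2014).

### B.1 Proof of Identity of Indiscernibles and Exactness

Part 1 deduces items 1 and 2 of Theorem 1 from Theorem 2. Parts 2–5 prove Theorem 2.

#### Part 1. From measures to a system

Clearly (c) implies (a) and (b). For the converses, translate $\mu$ on $V$ and $\nu$ on $V'$ to have mean zero.

Let $I_a$ integrate the $a$-th variable, against $\mu$ on $V$ and against $\nu$ on $V'$. Let $\mathcal C$ be the smallest unital algebra of functions on $V^{16}\sqcup V'^{16}$ that contains all $|x_a-x_b|^2$ and is closed under all $I_a$. Its members are polynomial on each piece, and it is closed under permuting the variables. We claim that each of (a) and (b) implies
$$\int f\,d\mu^{\otimes16}=\int f\,d\nu^{\otimes16}\qquad(f\in\mathcal C).\tag{1}$$

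Assume (a), and take a 16-coupling of cost zero. The functions satisfying
$$f(\xi_1,\dots,\xi_{16})=f(\eta_1,\dots,\eta_{16})\quad\text{a.s.}\tag{2}$$
form an algebra containing the squared distances. Conditioning on all pairs except the $a$-th shows that (2) passes from a polynomial $f$ to $I_af$. So (2) holds on $\mathcal C$, and taking expectations gives (1).

Assume (b). Consider multigraphs with 16 labeled vertices that form a bag in a tree decomposition of width 15. Each defines a function of the labeled vertices: multiply the squared edge lengths and integrate out the other vertices. Multiplying two such functions glues the graphs along the labeled bag. Applying $I_a$ removes a label and gives it to a new isolated vertex. Both operations preserve this class of graphs. So $\mathcal C$ lies in the span of these functions, and (1) follows.

Now assume (1), and let $\mathcal B$ consist of the members of $\mathcal C$ that do not involve $x_{16}$. Property (S3) follows from (1). Centering gives
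$$|x_a|^2=I_b|x_a-x_b|^2-\tfrac12I_aI_b|x_a-x_b|^2\qquad(a\ne b),$$
and (S1) follows.

For (S2), define operators on $\mathcal B$ by
$$T_jf=I_{16}\big[\langle x_1,x_{16}\rangle^j\,f(x_{16},x_2,\dots,x_{15})\big],\qquad T=\sum_{j=0}^DT_j .$$
They act on the first variable only. If $q$ is a polynomial on $V$ of degree at most $D$, then
$$\int q\,Tq\,d\mu=\sum_{j=0}^D\Big\|\int z^{\otimes j}q(z)\,d\mu(z)\Big\|^2 .$$
So $Tq=0$ forces $\int q^2d\mu=0$, and then $q=0$ by nondegeneracy. The same holds on $V'$. Thus $T$ is invertible on the finite-dimensional space of pairs of polynomials of degree at most $D$. By the Cayley–Hamilton theorem, its inverse there is a polynomial in $T$.

Consequently, every $f\in\mathcal B$ of degree at most $D$ in $x_1$ equals $Th$ for some $h\in\mathcal B$. Differentiating under the integral gives
$$\Delta_1f=\sum_{j=2}^Dj(j-1)\,T_{j-2}\big(|x_1|^2h\big)\in\mathcal B .$$
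Permuting the variables gives (S2). So $\mathcal B$ is a system.

Theorem 2 applies with $p=0$ and $p'=0$, which are equivalent by Lemma 1(b) below. The resulting $g$ preserves every $T_j1$. That is,
$$\int\langle gy,z\rangle^j\,d\nu(z)=\int\langle y,z\rangle^j\,d\mu(z)\qquad\text{for all }y,j .$$
So $g_\#\mu$ and $\nu$ have the same moments. They have exponential moments, hence they are equal. This proves (c).

For exactness, note that $\mathcal B_1$ has a countable spanning set. So (2) gives $\xi_1\sim\eta_1$ almost surely. Apply Theorem 2 to that pair and repeat the last argument. ∎

#### Part 2. Operations in a system

For $m\le14$, a *field* on $m$-tuples is a vector-valued map $u$ such that $\langle u(Z),y\rangle$, as a function of $(Z,y)$, belongs to $\mathcal B_{m+1}$. Define the linear subspace
$$W(Z)=\{u(Z):u\text{ is a field}\}.$$

**Lemma 1.**

*(a) $\mathcal B$ is closed under linear substitutions of the vector variables. In particular, $\sim$ passes to subtuples and to linear combinations of entries. The entries of $Z$, and the gradients $\nabla_af(Z)$ with $f\in\mathcal B_m$, lie in $W(Z)$.*

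*(b) Let $Z\sim Z'$ have length $m\le14$. For $F\in\mathcal B_{m+1}$, the functions $F(Z,\cdot)$ and $F(Z',\cdot)$ have equal means on centered spheres of equal radius. For every $y$ there is $y'$ with $(Z,y)\sim(Z',y')$.*

*(c) Let $Z\sim Z'$ have length $m\le14$. Then $u(Z)\mapsto u(Z')$ is a linear isometry of $W(Z)$ onto $W(Z')$. It sends $Z$ to $Z'$ and preserves every member of $\mathcal B_1$.*

*(d) Let $Z$ have length $m\le13$. If $\tilde Z$ is obtained by replacing one entry of $Z$ by a vector of $W(Z)$, then $W(\tilde Z)\subseteq W(Z)$.*

*Proof.* (a) The identity
$$2\langle\nabla_af,\nabla_ah\rangle=\Delta_a(fh)-f\Delta_ah-h\Delta_af\tag{3}$$
shows that $\mathcal B$ is closed under the left-hand side. Taking $h=\langle x_a,x_b\rangle$ shows closure under the operators $\langle x_b,\nabla_a\rangle$. These generate the action of the connected group $GL_{15}^+(\mathbb R)$ on polynomials of bounded degree. That group is Zariski dense among all matrices, so every linear substitution preserves $\mathcal B$. The last claim holds because $\langle x_a,y\rangle$ and $\langle\nabla_af,y\rangle$ lie in $\mathcal B_{m+1}$.

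(b) By Pizzetti's formula and (a), the spherical mean of $F$ in its last variable lies in $\mathcal B_m$. This proves the first claim.

Now take finitely many $f_i\in\mathcal B_{m+1}$, and apply the first claim to all powers of $F=\sum_i(f_i-f_i(Z,y))^2$. On the spheres of radius $|y|$, the functions $F(Z,\cdot)$ and $F(Z',\cdot)$ have the same distribution. Hence they have the same minimum, which is zero. By compactness, one $y'$ works for all of $\mathcal B_{m+1}$.

(c) Let $u$ be a field on $m$-tuples. By (3), the operator $F\mapsto\langle u,\nabla_{m+1}F\rangle$ preserves $\mathcal B$. Taylor's formula at $x_{m+1}=0$ then shows that the substitution $x_{m+1}=u(x_1,\dots,x_m)$ preserves $\mathcal B$. Thus $\langle u,v\rangle$ and $f\circ u$ lie in $\mathcal B_m$ for all fields $u,v$ and all $f\in\mathcal B_1$. Evaluating at $Z$ and $Z'$ gives (c).

(d) Let the new entry be $u(Z)$, in position $a$, and let $v$ be a field. Write $\langle v,x_{m+2}\rangle$ with $x_{m+1}$ in the $a$-th argument of $v$. This uses at most 15 variables. Substituting $u$ for $x_{m+1}$ gives a field whose value at $Z$ is $v(\tilde Z)$. ∎

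#### Part 3. The stabilizer of twelve generic vectors

In this part $E$ is any Euclidean space, and $N\subseteq O(E)$ is any closed subgroup, with Lie algebra $\mathfrak n$. Call a simple ideal $\mathfrak s$ of $\mathfrak n$ *large* if $C_{\mathfrak s}$ has an eigenvalue greater than $7/2$.

**Lemma 2.** *If there are no large ideals, then the tuples in an open dense subset of $E^{12}$ have trivial stabilizer.*

*Proof.* Every weight $\lambda$ of $E\otimes\mathbb C$ satisfies $|\lambda|^2\le1/2$. Indeed, a real skew matrix $B$ with eigenvalue $i\lambda(B)$ has $\|B\|_F^2\ge2\lambda(B)^2$. In particular, the center contributes at most $1/2$ to any eigenvalue of $C_{\mathfrak n}$.

Consider an irreducible summand of $E\otimes\mathbb C$. It is a tensor product of nontrivial modules of simple ideals $\mathfrak s_1,\dots,\mathfrak s_r$, of dimensions $n_1\ge\dots\ge n_r\ge2$, on which the center acts by scalars. The ideal $\mathfrak s_1$ contributes at most $7/2$. For $i\ge2$ we have $\operatorname{tr}C_{\mathfrak s_i}=\dim\mathfrak s_i\le n_i^2$. So $\mathfrak s_i$ contributes at most $n_i^2/\prod_jn_j\le2^{2-r}$, and these contributions sum to at most 1. Hence all eigenvalues of $C_{\mathfrak n}$ are at most 5.

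On $\operatorname{End}(E)\cong E\otimes E$, the Casimir eigenvalues are therefore at most $5+5+2\max\langle\lambda,\lambda'\rangle\le11$. This means that
$$\sum_a\|[B_a,A]\|_F^2\le11\,\|A\|_F^2\qquad(A\in\operatorname{End}E).\tag{4}$$

Let $X\in E^{12}$ lie on a principal orbit. Let $H$ be its stabilizer, with Lie algebra $\mathfrak h$. As an $H$-module, $E^{12}$ is the sum of $\mathfrak n/\mathfrak h$ and a trivial module. Every orthogonal map $h$ satisfies $\|h-1\|_F^2=2\operatorname{tr}(1-h)$. So for $h\in H$, using (4),
$$12\,\|h-1\|_F^2=2\operatorname{tr}_{\mathfrak n/\mathfrak h}(1-\operatorname{Ad}h)\le2\operatorname{tr}_{\mathfrak n}(1-\operatorname{Ad}h)=\sum_a\|[B_a,h-1]\|_F^2\le11\,\|h-1\|_F^2 .$$
Thus $h=1$. ∎

**Lemma 3.** *For every $N$, the stabilizer $H$ of each $X$ in an open dense subset of $E^{12}$ has the following property. Let $F$ be the subspace of $H$-fixed vectors. Suppose that $a,b\in E$ have the same projection on $F$, and projections of equal length on every $H$-invariant subspace orthogonal to $F$. Then $b\in Na$.*

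*Proof.* **Large ideals.** Let $\mathfrak s$ be large. Since $\operatorname{tr}C_{\mathfrak s}=\dim\mathfrak s$, an irreducible summand with eigenvalue above $7/2$ has dimension below $\frac27\dim\mathfrak s$. By (R1), it is a defining module $\mathbb K^n$, with $\mathbb K=\mathbb R$, $\mathbb C$ or $\mathbb H$. By (R2), every other nontrivial summand also has eigenvalue above $7/2$, so it too is the defining module.

We may therefore identify the sum $\mathfrak sE$ of the nontrivial summands with $\mathbb K^{n\times m}$, with inner product $\operatorname{Re}\operatorname{tr}(a^*b)$. The ideal $\mathfrak s$ acts on the left. Its commutant on this space is the algebra $\mathcal D$ of right multiplications by $\mathbb K^{m\times m}$. The inequality $\dim\mathfrak sE<\frac27\dim\mathfrak s$ gives $n\ge7m$.

If another simple ideal $\mathfrak t$ acts nontrivially on $\mathfrak sE$, it embeds in the skew part of $\mathcal D$. Hence $\dim\mathfrak t<\dim\mathfrak s$. The two ideals commute, so $\mathfrak s$ also acts nontrivially on $\mathfrak tE$. If $\mathfrak t$ were large, the reverse inequality would follow. So distinct large ideals act on orthogonal subspaces, and
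$$E=E_0\oplus E_1\oplus\dots\oplus E_r,\qquad E_i=\mathfrak s_iE\quad(i\ge1),$$
where $\mathfrak s_1,\dots,\mathfrak s_r$ are the large ideals.

The group $N$ preserves $E_0$ and permutes the other summands. It also permutes their algebras $\mathcal D_i$, which we extend by zero to $E$. Let $N'$ be the closed normal subgroup of elements commuting with all the $\mathcal D_i$.

**For generic $X$, we have $H\subseteq N'$.** Generically, the components of $x_1$ in $E_1,\dots,E_r$ have distinct lengths. Then $H$ preserves each $E_i$.

Fix $i\ge1$, and write $x_j$ for the components of $X$ in $E_i$. Conjugation by $h\in H$ is a real algebra automorphism of $\mathcal D_i$ preserving the trace inner product. It fixes the functionals $D\mapsto\langle x_1,x_jD\rangle$. Hence it fixes the matrices $x_j^*x_1$ that represent them.

The four matrices with $j=2,\dots,5$ can be prescribed arbitrarily. Four elements suffice to generate $\mathbb K^{m\times m}$: a real diagonal matrix with distinct entries, a cyclic permutation matrix, and at most two imaginary units. Generation is a Zariski open condition. So for generic $X$ the automorphism is trivial, as claimed.

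**For generic $X$, the group $H$ fixes $E_0$ pointwise.** Consider a simple ideal of the Lie algebra of $N'$. It is also an ideal of $\mathfrak n$. If it is large, it acts trivially on $E_0$. Otherwise its action on each $E_i$, $i\ge1$, lies in $\mathcal D_i$ and commutes with $\mathcal D_i$. That action is abelian, hence zero. So the ideal acts only on $E_0$, and restriction to $E_0$ does not change its Casimir operator.

Thus the restriction of $N'$ to $E_0$ has no large ideals. Lemma 2, applied to the $E_0$-components of $X$, proves the claim.

**Conclusion.** Since $E_0\subseteq F$, we have $a_0=b_0$. Every $H$-invariant subspace is the sum of its intersections with $F$ and $F^\perp$. So $a$ and $b$ have projections of equal length on all such subspaces.

For $i\ge1$, these subspaces include $\mathbb K^{n\times m}\Pi$ for every orthogonal projection $\Pi\in\mathbb K^{m\times m}$. Projections span the Hermitian matrices, so $a_i^*a_i=b_i^*b_i$. Hence $b_i=u_ia_i$ for a $\mathbb K$-linear isometry $u_i$ of $\mathbb K^n$. Since $n>m$, we can take $u_i$ in $SO(n)$, $SU(n)$ or $Sp(n)$. This group is $\exp\mathfrak s_i\subseteq N$, and it acts trivially on the other summands. The product of the $u_i$ sends $a$ to $b$. ∎

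#### Part 4. A subspace on which equivalence comes from a group

Return to a system $\mathcal B$. Let $\mathcal U\subseteq V^{13}$ be the set of tuples $Z$ at which both
$$\dim W(Z)\qquad\text{and}\qquad\dim\{\nabla_{13}f(Z):f\in\mathcal B_{13}\}$$
are maximal. Both are ranks of polynomial families, so $\mathcal U$ is nonempty and Zariski open. Fix $Z_0\in\mathcal U$, and put
$$E=W(Z_0),\qquad N=\{h\in O(E):f(he)=f(e)\text{ for all }f\in\mathcal B_1,\ e\in E\}.$$

Given $Z\in E^{13}$, change $Z_0$ into $Z$ one entry at a time. All tuples along the way lie in $\mathcal U$ when $Z$ belongs to a certain Zariski open subset of $E^{13}$. This subset is nonempty, because it contains $Z_0$. For such $Z$, Lemma 1(d) and maximality give $W(Z)=E$.

Choose such a $Z=(X,y_0)$ with $X\in E^{12}$ in the open dense set of Lemma 3. Let $H$ be the stabilizer of $X$ in $N$. By Lemma 1(d), $W(X,a)\subseteq E$ for all $a\in E$. Equality holds on the dense subset
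$$E^\circ=\{a\in E:(X,a)\in\mathcal U\}.$$

By repeated use of Lemma 1(b), choose $X'$ in $V'$ with $(X,p)\sim(X',p')$. For tuples of length at most three, write $Y\approx Y'$ if they become equivalent after prefixing $X$ or $X'$, according to their space. Lemma 1(b) extends $\approx$-equivalent tuples of length at most two by one more vector.

**Lemma 4.** *Every vector of $V$ or $V'$ is $\approx$-equivalent to a vector of $E$. If $a,b\in E$, and $y\approx a$ and $z\approx b$ lie in the same space, then*
$$\langle y,z\rangle\le\max_{h\in H}\langle a,hb\rangle.\tag{5}$$

*Proof.* Every pair in $V'$ is equivalent to a pair in $V$, so we may work in $V$. Let $[z]\subseteq V$ be the $\approx$-class of $z$, which is compact. Put $\delta(y,z)=\operatorname{dist}(y,[z])$.

If $y_1\approx y$, any pair $(y,z)$ is equivalent to some pair $(y_1,z_1)$, and then $|y_1-z_1|=|y-z|$. Hence
$$\delta(y,z)=\operatorname{dist}([y],[z]).\tag{6}$$
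In particular, $\delta$ is symmetric and 1-Lipschitz in each argument.

Let $a\in E^\circ$. Choose functions $f_i(X,\cdot)$, with $f_i\in\mathcal B_{13}$, whose gradients at $a$ form a basis of the space of all such gradients. Near $a$, their common level set through $a$ is a connected submanifold $L$. By maximality of the rank, the gradient of every $f(X,\cdot)$ is normal to $L$. So $L\subseteq[a]$. The normal space of $L$ at $a$ lies in $W(X,a)=E$.

Now take any class, and let $z$ be a point of it nearest to $a$. By (6), $a$ is a point of $L$ nearest to $z$. So $z-a$ is normal to $L$, and $z\in E$. Thus every class meets $E$.

Next let $a,b\in E^\circ$, and let $b_1\in[b]$ be nearest to $a$. We have just seen that $b_1\in E$. Lemma 1(c) gives an isometry from $W(X,b)=E$ onto $W(X,b_1)\subseteq E$. It preserves $\mathcal B_1$, fixes $X$ and sends $b$ to $b_1$. It therefore belongs to $H$, and
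$$\delta(a,b)\ge\operatorname{dist}(a,Hb).$$
By continuity this holds for all $a,b\in E$. For $y\approx a$ and $z\approx b$, we obtain $|y-z|\ge\operatorname{dist}(a,Hb)$ from (6). Since $|y|=|a|$ and $|z|=|b|$, this is (5). ∎

#### Part 5. Construction of the isometry

We extend the linear and quadratic invariants of $H$ from $E$ to both spaces, and then match them.

**Fixed vectors.** Let $F\subseteq E$ be the fixed subspace of $H$. For $e\in F$, choose $e'\in V'$ with $e'\approx e$. Applying (5) to $e$ and $-e$ shows that, for $b\in E$,
$$\langle e,z\rangle=\langle e,b\rangle=\langle e',z'\rangle\qquad\text{whenever }z\in V,\ z'\in V',\ z\approx b\approx z'.\tag{7}$$
In particular, $e\mapsto e'$ preserves inner products. So it is a linear isometry onto a subspace $F'\subseteq V'$.

**Invariant subspaces.** Let $S\subseteq E$ be $H$-invariant and orthogonal to $F$, and let $R=E\cap S^\perp$. In either space, let $\hat S$ and $\hat R$ be the sets of vectors equivalent to a vector of $S$ or of $R$, respectively. Applying (5) with both signs gives $\hat S\perp\hat R$.

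Conversely, suppose that $y\perp\hat R$ and $y\approx a\in E$. For $b\in R$, choose $z$ with $(y,z)\approx(a,b)$. Then $z\in\hat R$, so $\langle a,b\rangle=\langle y,z\rangle=0$. Hence $a\in S$.

Thus $\hat S=\hat R^\perp$, and likewise $\hat R=\hat S^\perp$. So these sets are complementary linear subspaces. Write $P_S$ for the orthogonal projection onto $\hat S$, in either space. On $E$ it is the projection onto $S$, and it vanishes on $F$ and on $F'$.

**Words in the projections.** Suppose that $(y,z)\approx(y_1,z_1)$. Choose $t$ with $(y,z,P_Sz)\approx(y_1,z_1,t)$. Then $t\in\hat S$ and $z_1-t\in\hat R$, so $t=P_Sz_1$. Hence $(y,P_Sz)\approx(y_1,P_Sz_1)$. Start from $(y,y)\approx(y_1,y_1)$ and iterate. For every word $w$ in the projections $P_S$, this gives
$$\langle y,wy\rangle=\langle y_1,wy_1\rangle\qquad\text{whenever }y\approx y_1.\tag{8}$$

On the union of the two unit spheres, $y\mapsto\langle y,wy\rangle$ is therefore continuous and constant on classes. By the Stone–Weierstrass theorem, it is a uniform limit of functions equal to $f(X,\cdot)$ on one sphere and $f(X',\cdot)$ on the other, with $f\in\mathcal B_{13}$. By Lemma 1(b), its two spherical means agree. So $w$ has the same trace on $V$ and on $V'$. The same then holds on $F^\perp\subseteq V$ and $F'^\perp\subseteq V'$.

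**The map $g$.** On $F$, define $ge=e'$. By (7), this sends the $F$-component of $p$ to the $F'$-component of $p'$.

Let $q,q'$ be the remaining components of $p,p'$. By (8), the rule $wq\mapsto wq'$ extends to an isometry between the invariant subspaces generated by $q$ and $q'$. This isometry intertwines the projections. On the orthogonal complements of these subspaces in $F^\perp$ and $F'^\perp$, all words still have equal traces. Specht's theorem defines $g$ there. We obtain a linear isometry $g:V\to V'$ with
$$gp=p',\qquad ge=e'\ \ (e\in F),\qquad gP_S=P_Sg\ \ \text{for all }S.$$

**It preserves $\mathcal B_1$.** Let $y\in V$, and choose $a,b\in E$ with $a\approx y$ and $b\approx gy$. By (7), for $e\in F$,
$$\langle e,a\rangle=\langle e,y\rangle=\langle e',gy\rangle=\langle e,b\rangle .$$
By (8), for every $S$,
$$|P_Sa|=|P_Sy|=|P_Sgy|=|P_Sb| .$$
Lemma 3 now gives $b\in Na$. So every $f\in\mathcal B_1$ satisfies $f(y)=f(a)=f(b)=f(gy)$. This proves Theorem 2. ∎

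### B.2 Proof of Symmetry and Triangle Inequality

Under a $k$-coupling, the tuples $\xi$ and $\eta$ have laws $\mu^{\otimes k}$ and $\nu^{\otimes k}$. So $\Pi_k$ is tight. It is weakly closed and the cost is lower semicontinuous, so the minimum is attained. Symmetry is immediate.

The triangle inequality is the usual gluing argument. Take optimal $k$-couplings $(\xi,\eta)$ of $\mu,\nu$ and $(\eta,\zeta)$ of $\nu,\tau$. Make $\xi$ and $\zeta$ conditionally independent given the whole tuple $\eta$. The resulting triples are exchangeable.

Since $\eta_k$ is independent of $(\eta_{<k},\zeta_{<k})$, the conditional law of $\zeta_{<k}$ given $(\xi,\eta)$ depends only on $\eta_{<k}$. Since $\xi_k$ is independent of $(\xi_{<k},\eta_{<k})$, it is then independent of $(\xi_{<k},\zeta_{<k})$. The same argument applies to $\zeta_k$. So $(\xi,\zeta)$ is a $k$-coupling of $\mu,\tau$, and Minkowski's inequality gives
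$$\mathcal L_k(\mu,\tau)\le\mathcal L_k(\mu,\nu)+\mathcal L_k(\nu,\tau).$$
This completes the proof of Theorem 1. ∎

### B.3 Proof of Corollaries 1 and 2

Both proofs use $\mathcal L_k\le\mathcal{GW}_2\le2\mathcal W_2$ for laws on the same space.

*Corollary 1.* The smoothed laws are nondegenerate. Convolution with $\gamma$ commutes with isometries, is injective, and does not increase $\mathcal W_2$. Apply Theorem 1. ∎

*Corollary 2.* The bound follows from the triangle inequality, and empirical laws converge almost surely in $\mathcal W_2$. On that event, any sequence of empirical optimizers is tight, and every limit point lies in $\Pi_{16}(\mu,\nu)$. If $\mu$ and $\nu$ are congruent, lower semicontinuity shows that each limit point has cost zero. By exactness and the uniqueness of $g$, it satisfies $\eta_1=g\xi_1$ almost surely. So the law of $(\xi_1,\eta_1)$ has the single limit point $(\mathrm{id},g)_\#\mu$. ∎
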